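# The Prime Bases of a Low Discrepancy Digital Sequence Are All Equal or All Distinct

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a digital sequence, the digits of each coordinate are linear functions, modulo a prime, of the digits of the index. The sequences of Sobol', Faure and Niederreiter use one base throughout, while Halton's sequence uses a different prime for each coordinate. This paper shows that no intermediate arrangement has low discrepancy. If two coordinates are digital in a prime base $p$ and a third is digital in another prime base, then for any generating matrices the star discrepancy is at least of order $n^{-1+c/\log p}$ for infinitely many $n$, with $c>0$ an absolute constant. The failure occurs in a two dimensional projection, and scrambling does not remove it. Random matrices show that the exponent $c/\log p$ has the right order, up to a factor of $\log\log p$. The obstruction comes from linearity. Any $(t,s)$-sequences, in any bases, can be reordered so that they remain $(t,s)$-sequences and their concatenation in dimension $d$ has discrepancy $O(n^{-1}(\log n)^{2d+6})$.

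## 1 Introduction

A quasi-Monte Carlo (QMC) rule estimates
$$I=\int_{[0,1)^d}f(X)\,dX$$
by the average of $f$ over the first $n$ points of a sequence. Its error is controlled by the star discrepancy $D_n^*$ of those points, and the classical constructions have $D_n^*=O(n^{-1}(\log n)^d)$.

When $d$ is large, it is natural to assemble the sequence from lower dimensional pieces. Owen's Latin supercube sampling [19] does this by giving each piece a random run order, which leaves the interactions between pieces at the Monte Carlo rate. Section 7.3 of [19] considers a deterministic alternative, related to a suggestion of Faure [7]. One places Faure sequences in bases $2,3,5,\dots$ side by side, hoping that coprime bases will make the pieces independent, as they do for Halton's sequence. Owen reports that the expected stratification fails, and he records Niederreiter's explanation that the Chinese remainder theorem is not available. This leaves open whether better generating matrices would succeed.

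We prove that none do. Given primes $p_1,\dots,p_d$, there is a sequence with $j$'th coordinate digital in base $p_j$, and with $D_n^*=O(n^{-1+\epsilon})$ for every $\epsilon>0$, if and only if the primes are all equal or all distinct.

### 1.1 Examples

Take the first two coordinates of the Sobol' sequence and append the van der Corput sequence in base 3. The leading digit of the second coordinate is the parity of the binary digit sum of the index. Newman [16] showed that this parity is biased on multiples of 3, so the combination does not have low discrepancy. Our result shows that no other choice of the three matrices repairs it.

To reach $d=50$ with Faure sequences in successive prime bases, one needs the primes up to 17. Section 7.2 gives a fixed step function of modulus one for which the integration error exceeds $n^{-0.0023}$ whenever $n>1$ is a power of 17.

### 1.2 Outline of this article

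#### 1.2.1 Background

Section 2 defines digital sequences and the discrepancy that we use. Section 3 describes earlier work. Section 4 collects some trigonometric identities and a consequence of the Subspace Theorem.

#### 1.2.2 New results

Section 5 proves an inequality for linear codes, which is the main step. Section 6 uses it to prove the lower bounds, Theorems 1 and 2. Section 7 gives an upper bound for random matrices and a much stronger lower bound for Faure's matrices. Section 8 shows that a suitable run order removes the obstruction. Section 9 has conclusions.

## 2 Digital sequences and discrepancy

Points, digits, rows and columns are numbered from 0. Logarithms are natural unless a base is shown, and $e(y)=\exp(2\pi\sqrt{-1}\,y)$.

**Definition 1** *Let $p$ be prime and let $C=(C_{rj})$ be an infinite matrix over $\mathbb F_p$. Write $i=\sum_j i_jp^j$ with $0\le i_j<p$. The digital coordinate in base $p$ generated by $C$ is*
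$$X_i=\sum_{r\ge0}x_r(i)p^{-r-1},\qquad x_r(i)=\sum_jC_{rj}i_j \bmod p.$$

As usual, we assume that no digit string ends in an infinite run of $p-1$'s. The identity matrix gives the van der Corput sequence. See Niederreiter [17] for background.

Suppose that each coordinate of a sequence has been assigned a base. An *elementary box* is a product of intervals $[ap^{-l},(a+1)p^{-l})$, each in the base $p$ of its coordinate. The list of exponents $l$ is the *shape* of the box. The boxes of one shape partition the cube.

**Definition 2** *For a sequence $X_0,X_1,\dots$ in $[0,1)^d$, let*
$$\Delta(N)=\sup_{J,B}\Bigl|\#\{i\in J:X_i\in B\}-|J|\operatorname{vol}(B)\Bigr|,$$
*where $J$ is an interval of integers in $[0,N)$ and $B$ is an elementary box.*

The function $\Delta$ is nondecreasing and at least 1. It satisfies
$$\Delta(N)\le 2^{d+1}\max_{n\le N}nD_n^*,\qquad ND_N^*=O\bigl((\log N)^d\Delta(N)\bigr).\tag{1}$$
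The first bound is inclusion-exclusion. For the second, round the sides of an anchored box up and down to $\lceil\log_2N\rceil$ digits, and split each rounded box into $O((\log N)^d)$ elementary ones.

The scrambling of Owen [18] permutes the boxes of each shape. With probability one it leaves $\Delta$ unchanged, so our lower bounds on $\Delta$ also hold after scrambling.

**Lemma 1** *Consider some coordinates of a sequence that are digital in the same base $p$, and take leading rows from their matrices, $l$ rows in all. If $p^t>\Delta(N)$ and $p^{l+t}\le N$, then these rows are linearly independent on the first $l+t$ columns.*

**Proof:** Otherwise some elementary box of volume $p^{-l}$ contains none of the first $p^{l+t}$ points, and then $\Delta(N)\ge p^t$. ∎

## 3 Earlier work on mixed bases

Sequences with digital coordinates in several prime bases are now called Niederreiter–Halton sequences. They were studied by Hofer, Kritzer, Larcher and Pillichshammer [11]. Hofer [10] proved that such a sequence is uniformly distributed exactly when each of its single base parts is.

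Hofer and Larcher [12] took up their discrepancy, paying particular attention to matrices whose rows have finitely many nonzero entries. They obtained upper bounds, and negative results for special classes. The question of whether there are low discrepancy examples beyond the two classical types comes from this literature. See also Larcher's survey [14]. We know of no earlier answer that covers all matrices.

Arguments in the style of Gelfond [8] and Newman [16] evaluate a single character sum at a known rational frequency. They use a row with many nonzero entries and an explicit partner in the other base. In general neither is available. We instead sum over all the characters of a given shape and average the logarithm of the result over frequencies. Our use of the Chinese remainder theorem to shift one base against the other follows the treatment of digit correlations by Bésineau [3] and Kim [13].

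## 4 Kernels and sparse integers

### 4.1 Kernels

Put
$$K_p(y)=\sum_{a=0}^{p-1}e(ay),\qquad F_p(y)=\frac{|K_p(y)|^2}{p}=\sum_{|a|<p}\Bigl(1-\frac{|a|}p\Bigr)e(ay).$$
For $k\in\mathbb F_p^m$, summing over one digit at a time gives
$$\sum_{i<p^m}e\Bigl(i\theta+\frac1p\sum_jk_ji_j\Bigr)=\prod_{j<m}K_p(p^j\theta+k_j/p).\tag{2}$$
Let $\Lambda(y)=\log|2\sin\pi y|$. Then $\Lambda\le\log2$ and $\int_0^1\Lambda=0$. For almost all $y$, and every positive integer $Q$,
$$\log|K_p(y)|=\Lambda(py)-\Lambda(y),\qquad \sum_{a=0}^{Q-1}\Lambda(y+a/Q)=\Lambda(Qy).\tag{3}$$
From now on, integrals are over $[0,1)$ in each variable.

### 4.2 Sparse integers

Fix primes $p\ne q$ and a number $\epsilon>0$. Given $m$, call an integer *$R$-sparse* if it is a sum of at most $R$ terms $xp^j$, with integers $|x|\le R$ and $0\le j\le m$.

We use the Subspace Theorem in the following form, due to Schlickewei [20]. Let $\eta>0$, and let $\mathcal S$ be a finite set of normalized absolute values on $\mathbb Q$ that includes the ordinary one. For each $v\in\mathcal S$, let $L_{v,1},\dots,L_{v,r}$ be linearly independent rational linear forms in $r\ge2$ variables. Then the nonzero $z\in\mathbb Z^r$ with
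$$\prod_{v\in\mathcal S}\prod_{a=1}^r|L_{v,a}(z)|_v\le\|z\|_\infty^{-\eta}$$
lie in finitely many proper subspaces of $\mathbb Q^r$.

The next lemma is a standard consequence. Compare Evertse [5].

**Lemma 2** *For each $R$ and all sufficiently large $m$, no nonzero $R$-sparse integer is divisible by $q^b$ with $b\ge\epsilon m$.*

**Proof:** Fix $\eta>0$ and a rational linear form $h(z)=\sum_{a=1}^rx_az_a$. We claim that for some $c>0$,
$$|h(z)|_q\ge c\|z\|_\infty^{-\eta}$$
whenever $z=(p^{j_1},\dots,p^{j_r})$ with all $j_a\ge0$ and $h(z)\ne0$.

For $r=1$ this is clear, since $|p|_q=1$. For $r\ge2$ we may suppose $x_1\neq0$. Use the coordinate forms at $\infty$ and at $p$, and the forms $h,z_2,\dots,z_r$ at $q$. The product in the Subspace Theorem is then $|h(z)|_q$. So the claim holds with $c=1$ outside finitely many hyperplanes. On each hyperplane we can eliminate a variable, and the claim follows by induction.

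For given $R$ there are finitely many forms to consider. Thus $|h|_q\ge cp^{-\eta m}$ for all nonzero $R$-sparse $h$. Now choose $\eta$ so that $p^\eta<q^\epsilon$. ∎

**Definition 3** *A probability density $\rho$ on $[0,1)$ is admissible for $m$ if $\rho\le qp^m$ and $\rho$ has period $q^{-b}$ for some integer $b\ge\epsilon m$.*

**Lemma 3** *The following hold uniformly over admissible $\rho$ as $m\to\infty$.*

*(a) For fixed $R$ and large $m$, $\int e(h\theta)\rho(\theta)\,d\theta=0$ for every nonzero $R$-sparse $h$.*

*(b) Uniformly in $j\ge0$, $\int\Lambda(p^j\theta)\rho(\theta)\,d\theta\ge-o(1)$.*

**Proof:** The integral in (a) vanishes unless $q^b$ divides $h$, so Lemma 2 applies.

For (b), average over the translations $\theta\mapsto\theta+a/q^b$. Because $p^j$ is prime to $q$, equation (3) gives
$$\int\Lambda(p^j\theta)\rho\,d\theta=q^{-b}\int\Lambda(q^bp^j\theta)\rho\,d\theta .$$
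By Jensen's inequality,
$$-\frac12\int\Lambda(q^bp^j\theta)\rho\,d\theta\le\log\Bigl(qp^m\int|2\sin\pi y|^{-1/2}dy\Bigr)=O(m).$$
Finally, $mq^{-b}\to0$. ∎

## 5 An inequality for linear codes

Let $V\subseteq\mathbb F_p^m$ be the row space of an $l\times m$ matrix of rank $l$. For $k\in V$ and real $\theta$, write $y_j=p^j\theta+k_j/p$, and define
$$Z(\theta)=p^{-2l}\sum_{k\in V}\prod_{j<m}|K_p(y_j)|^2.\tag{4}$$
Section 6 bounds $\Delta$ from below by an average of $Z$. Here we show that $Z$ is exponentially large when the matrix has many spare independent columns.

### 5.1 Information sets

An *information set* is a set $S$ of $l$ positions whose columns form a basis. The values $k_j$, $j\in S$, can be chosen freely, and they determine $k\in V$. Since $\sum_{a=0}^{p-1}F_p(y+a/p)=p$, the formula
$$P_S(k\mid\theta)=\prod_{j\in S}F_p(y_j)/p$$
defines a probability distribution on $V$. Under it, the $k_j$ with $j\in S$ are independent. Let $E_S$ denote expectation when $\theta$ has density $\rho$ and $k$ is then drawn from $P_S(\cdot\mid\theta)$.

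**Lemma 4** *Let $\psi$ be a fixed continuous function of period 1. As $m\to\infty$,*
$$E_S\,\psi(y_j)=\begin{cases}\int\psi F_p+o(1),&j\in S,\\ \int\psi+o(1),&j\notin S,\end{cases}$$
*uniformly in $V$, $S$, $j$ and admissible $\rho$.*

**Proof:** By uniform approximation, it is enough to take $\psi(y)=e(uy)$ with a fixed integer $u\ne0$. For $j\in S$ and any integer $\lambda$, the conditional mean of $e(\lambda k_j/p)$ given $\theta$ is $G_\lambda(p^j\theta)$, where
$$G_\lambda(y)=\sum_{|a|<p,\ a\equiv-\lambda\ (\mathrm{mod}\ p)}\Bigl(1-\frac{|a|}p\Bigr)e(ay).$$

Suppose first that $j\in S$. For large $m$, Lemma 3(a) gives
$$E_S\,e(uy_j)=\int e(up^j\theta)G_u(p^j\theta)\rho\,d\theta=\max(0,1-|u|/p)=\int e(uy)F_p(y)\,dy.$$

Now suppose $j\notin S$. If $p$ divides $u$, then $e(uy_j)=e(up^j\theta)$, which has mean zero for large $m$. So assume that $p$ does not divide $u$. On $V$ there is an identity $k_j=\sum_{r\in U}\lambda_rk_r$, with $U\subseteq S$ and all $\lambda_r\ne0$ in $\mathbb F_p$. Hence
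$$E_S\,e(uy_j)=\int e(up^j\theta)\prod_{r\in U}G_{u\lambda_r}(p^r\theta)\,\rho\,d\theta.\tag{5}$$

Fix $R$, and suppose $|U|\le R$. Every frequency in (5) has the form $up^j+\sum_{r\in U}a_rp^r$ with $|a_r|<p$. The exponents are distinct and the coefficients are prime to $p$, so the frequency is nonzero. It is also $(R+|u|+p)$-sparse. Thus (5) vanishes for large $m$.

Suppose instead that $|U|>R$. When $p$ does not divide $\lambda$, the function $G_\lambda$ has two terms. Their frequencies differ by $p$, and their weights are $w$ and $1-w$ with $1/p\le w\le1-1/p$. Therefore
$$|G_\lambda(y)|^2=1-2w(1-w)(1-\cos2\pi py)\le1-\frac1p+\frac{\cos2\pi py}{p}\le1.$$
Choose $U'\subset U$ with $R$ elements. By the Cauchy–Schwarz inequality, the squared modulus of (5) is at most
$$\int\prod_{r\in U'}\Bigl(1-\frac1p+\frac{\cos2\pi p^{r+1}\theta}p\Bigr)\rho\,d\theta .$$
A nonempty signed sum of distinct powers of $p$ is nonzero. So this integral equals $(1-1/p)^R$ for large $m$, by Lemma 3(a). As $R$ is arbitrary, (5) tends to zero uniformly. ∎

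### 5.2 Many information sets

Applying Jensen's inequality with one information set gives only $\int\rho\log Z\ge-o(m)$. But Lemma 4 shows that the distribution of $y_j$ depends on whether $j\in S$. Different information sets therefore account for different parts of the sum (4), and we can add their contributions.

**Proposition 1** *Let $T$ be a set of positions whose columns are linearly independent, and suppose that the columns outside $T$ have rank $l$. Then*
$$\int\rho(\theta)\log Z(\theta)\,d\theta\ge\frac{|T|}{48}-o(m),$$
*uniformly in $V$, $T$ and admissible $\rho$.*

**Proof:** Extend each $A\subseteq T$ to an information set $S_A$, using only positions outside $T$. Put $\sigma_j=1$ for $j\in A$, and $\sigma_j=-1$ for $j\in T\setminus A$. Let $g(y)=\frac16\cos2\pi y$. For any values $y_j$,
$$2^{-|T|}\sum_{A\subseteq T}\prod_{j\in T}\bigl(1+\sigma_jg(y_j)\bigr)=1.$$
Inserting this identity into (4) gives
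$$Z(\theta)=2^{-|T|}\sum_{A\subseteq T}\sum_{k\in V}P_{S_A}(k\mid\theta)\prod_{j\notin S_A}|K_p(y_j)|^2\prod_{j\in T}\bigl(1+\sigma_jg(y_j)\bigr).$$
By Jensen's inequality,
$$\int\rho\log Z\ge2^{-|T|}\sum_{A\subseteq T}\Bigl(2\sum_{j\notin S_A}E_{S_A}\log|K_p(y_j)|+\sum_{j\in T}E_{S_A}\log\bigl(1+\sigma_jg(y_j)\bigr)\Bigr).\tag{6}$$

For the first inner sum, let $\Lambda_M=\max(\Lambda,-M)$, which is continuous. Since $py_j\equiv p^{j+1}\theta$ modulo 1, equation (3) gives
$$\log|K_p(y_j)|\ge\Lambda(p^{j+1}\theta)-\Lambda_M(y_j).$$
By Lemmas 3(b) and 4, the mean is at least $-\int\Lambda_M-o(1)$. Also $\int\Lambda_M\to0$ as $M\to\infty$. So the first inner sum is at least $-o(m)$.

For the second inner sum, use $\log(1+x)\ge x-x^2$ for $|x|\le1/6$, and Lemma 4. Up to $o(1)$, a term with $j\in A$ is at least
$$\int(g-g^2)F_p\ge\frac16\Bigl(1-\frac1p\Bigr)-\frac1{36}\ge\frac1{18},$$
and a term with $j\in T\setminus A$ is at least $\int(-g-g^2)=-1/72$. Each $j\in T$ lies in half of the sets $A$. Its contribution to (6) is thus at least
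$$\frac12\Bigl(\frac1{18}-\frac1{72}\Bigr)-o(1)=\frac1{48}-o(1).\qquad∎$$

## 6 Discrepancy in mixed bases

### 6.1 Two coordinates

For a generating matrix $C$ and $l\le m$, let $\tau_C(l,m)$ be the rank of the submatrix with rows $r<l$ and columns $l\le j<m$. It measures how much the leading digits of a point depend on later digits of its index. For the van der Corput sequence it is zero.

**Theorem 1** *Let $p\ne q$ be primes and let $0<\eta\le1$. There is an $m_0=m_0(p,q,\eta)$ with the following property. If $X$ is a digital coordinate in base $p$ with matrix $C$, and $Y$ is any digital coordinate in base $q$, then the pair $(X,Y)$ satisfies*
$$\log\Delta(qp^{2m})\ge\frac{\tau_C(l,m)}{250}-\eta m$$
*for all $m\ge m_0$ and $l\le m$.*

**Proof:** Write $N=qp^{2m}$, $\Delta=\Delta(N)$ and $\tau=\tau_C(l,m)$. Implied constants depend only on $p$, $q$ and $\eta$. Let $t$ be the least integer with $p^t>\Delta$, so that
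$$t\le1+\log\Delta/\log2.\tag{7}$$
If $\log\Delta\ge m/250$ there is nothing to prove, because $\tau\le m$. If $\tau\le t$, the result follows from (7). So assume $\log\Delta<m/250$ and $\tau>t$.

*Step 1. The code.* Since $l+t<l+\tau\le m$, Lemma 1 shows that the first $l$ rows of $C$ are independent on the first $l+t$ columns. Let $V$ be their span on the first $m$ columns. The columns $l+t\le j<m$ have rank at least $\tau-t$. They therefore contain a set $T$ as in Proposition 1, with
$$|T|\ge\tau-t.\tag{8}$$

*Step 2. A digit of $Y$.* Put $\epsilon=\eta/(10\log q)$ and $l'=\lceil\epsilon m\rceil+1$. Let $t'$ be the least integer with $q^{t'}>\Delta$. For large $m$ we have $q^{l'+t'}\le q^{l'+1}\Delta<p^m$.

By Lemma 1, the first $l'$ rows of the matrix of $Y$ are independent on the first $l'+t'$ columns. So one of these rows, say $(\kappa_0,\kappa_1,\dots)$, has $\kappa_b\ne0$ for some $b$ with $l'-1\le b<l'+t'$. Thus
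$$b\ge\epsilon m,\qquad q^b\le q^{l'}\Delta.\tag{9}$$
Let $m'$ be the least integer with $q^{m'}\ge p^m$. Then $b<m'$ and $p^mq^{m'}\le N$.

Let $w(i)=e(\sum_j\kappa_ji'_j/q)$, where the $i'_j$ are the base $q$ digits of $i$. Then $w(i)$ is a function of $Y_i$. That function has integral zero and is constant on elementary intervals of length $q^{-l'}$. Write $x(i)\in\mathbb F_p^l$ for the first $l$ digits of $X_i$. For every interval $J\subseteq[0,N)$ and every $x\in\mathbb F_p^l$,
$$\Bigl|\sum_{i\in J,\ x(i)=x}\overline{w(i)}\Bigr|\le q^{l'}\Delta.\tag{10}$$

*Step 3. Shifting one base against the other.* Define
$$Q_x(\theta)=\sum_{i<p^m,\ x(i)=x}e(i\theta),\qquad W(\theta)=\sum_{i<q^{m'}}w(i)e(i\theta).$$
The frequencies $h$ of $Q_x\overline W$ satisfy $-q^{m'}<h<p^m$. For each such $h$, choose $0\le A<q^{m'}$ with $Ap^m\equiv-h$ modulo $q^{m'}$. Then $h=A'q^{m'}-Ap^m$ with $A'\ge0$.

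For $i<p^m$ and $i^*<q^{m'}$, the condition $i-i^*=h$ says that $Ap^m+i=A'q^{m'}+i^*$. This common value runs through the interval
$$J=[Ap^m,(A+1)p^m)\cap[A'q^{m'},(A'+1)q^{m'})\subseteq[0,N).$$
By linearity,
$$x(Ap^m+i)=x(Ap^m)+x(i),\qquad w(A'q^{m'}+i^*)=w(A'q^{m'})\,w(i^*).$$
So the coefficient of $e(h\theta)$ in $Q_x\overline W$ is a sum of the form (10), times a number of modulus one. By Parseval's identity,
$$\int|Q_x|^2|W|^2\,d\theta\le2q^{m'}q^{2l'}\Delta^2.$$
Equation (2) and Parseval's identity on $\mathbb F_p^l$ give $p^{-l}\sum_x|Q_x|^2=Z$. Averaging over $x$,
$$\int Z(\theta)\,q^{-m'}|W(\theta)|^2\,d\theta\le2q^{2l'}\Delta^2.\tag{11}$$

*Step 4. Passing to an admissible density.* Put $f_j(\theta)=F_q(q^j\theta+\kappa_j/q)$. By (2) in base $q$, we have $q^{-m'}|W|^2=H\rho$, where
$$H=\prod_{j<b}f_j,\qquad\rho=\prod_{b\le j<m'}f_j .$$
By (2) and Parseval's identity, any product of consecutive $f_j$ is a probability density. Also $\rho$ has period $q^{-b}$, and $\rho\le q^{m'}\le qp^m$. So $\rho$ is admissible. We claim that
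$$\int\rho\log H\ge-3b\log q-O(1).\tag{12}$$

Because $\kappa_b\ne0$, the function $F_q(y+\kappa_b/q)$ vanishes at $y=0$. Hence $F_q(y+\kappa_b/q)\Lambda(y)\ge-c_q$ for some $c_q>0$. Since $\prod_{b<j<m'}f_j$ is a probability density,
$$\int\Lambda(q^b\theta)\rho\,d\theta\ge-c_q.$$
For $j<b$, periodicity and (3) then give
$$\int\Lambda(q^{j+1}\theta)\rho\,d\theta=q^{-(b-j-1)}\int\Lambda(q^b\theta)\rho\,d\theta\ge-c_q\,q^{-(b-j-1)}.$$
By (3) again, $\log f_j\ge2\Lambda(q^{j+1}\theta)-\log(4q)$. Summing over $j<b$, and using $4q\le q^3$, proves (12).

*Step 5. Conclusion.* Apply Jensen's inequality to (11), with respect to the density $\rho$. Using Proposition 1, (8) and (12),
$$2l'\log q+2\log\Delta\ge\frac{\tau-t}{48}-3b\log q-o(m).$$
By (9), this implies
$$5\log\Delta+5l'\log q\ge\frac{\tau-t}{48}-o(m).$$
Now $5l'\log q=\eta m/2+O(1)$, and (7) gives $t/48\le1+0.04\log\Delta$. For large $m$ we obtain $5.04\log\Delta\ge\tau/48-\eta m$. The theorem follows because $5.04\times48<250$. ∎

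### 6.2 Three coordinates

Two coordinates in the same base that are well distributed together cannot both have small $\tau$. This leads to the main result.

**Theorem 2** *Let $p\ne q$ be primes. Let $X^1$ and $X^2$ be digital coordinates in base $p$, and let $Y$ be a digital coordinate in base $q$. For every $N\ge N_0(p,q)$, at least one of the pairs $(X^1,X^2)$, $(X^1,Y)$ and $(X^2,Y)$ satisfies*
$$\Delta(N)\ge N^{1/(2100\log p)}.$$
*Consequently, any sequence containing these three coordinates has*
$$D_n^*\ge\tfrac18\,n^{-1+1/(2100\log p)}$$
*for infinitely many $n$.*

**Proof:** Let $\Delta$ be the largest of the three values of $\Delta(N)$. Let $l$ be the largest integer with $qp^{4l}\le N$, so that $\log N=4l\log p+O(1)$. Let $t$ be the least integer with $p^t>\Delta$. If $t>l$, then $\Delta\ge p^l$, which suffices.

Otherwise apply Lemma 1 to $(X^1,X^2)$, taking $l$ rows of the first matrix and $l-t$ rows of the second. These rows have rank $2l-t$ on the first $2l$ columns. Deleting the first $l$ columns leaves rank at least $l-t$. So one of the two matrices has $\tau_C(l,2l)\ge(l-t)/2$.

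Theorem 1, applied to that coordinate and $Y$ with $\eta$ arbitrarily small, gives
$$\log\Delta\ge(l-t)/500-o(l).$$
Using (7), we find $\log\Delta\ge l/502-o(l)$. This exceeds $\log N/(2100\log p)$ for large $N$. The last assertion follows from (1), since a projection has star discrepancy no larger than that of the whole sequence. ∎

**Corollary 1** *Let $p_1,\dots,p_d$ be primes. There is a sequence whose $j$'th coordinate is digital in base $p_j$, with $D_n^*=O(n^{-1+\epsilon})$ for every $\epsilon>0$, if and only if the $p_j$ are all equal or all distinct.*

**Proof:** Niederreiter's sequences [17] cover equal primes, and Halton's sequence [9] covers distinct ones. Any other list contains $p,p,q$ with $p\ne q$, and Theorem 2 applies. ∎

## 7 The size of the loss

### 7.1 Random matrices

The exponent in Theorem 2 tends to zero as $p$ grows. This cannot be avoided.

**Theorem 3** *Consider a $d$ dimensional sequence with two kinds of coordinates. Those of the first kind are van der Corput sequences in distinct prime bases. Those of the second kind are digital, with all matrix entries independent and uniform. Let $\mathcal P$ be the set of bases of the second kind, and put*
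$$\gamma=\sum_{p\in\mathcal P}\frac{\log(3+\log p)}{\log p}.$$
*Then with probability one, $D_n^*=O(n^{-1+\gamma+\epsilon})$ for every $\epsilon>0$.*

**Proof:** Let $\|y\|$ be the distance from $y$ to the nearest integer. From $|K_p(y)|\le\min(p,1/(2\|y\|))$ we get
$$\frac1p\sum_{a=0}^{p-1}|K_p(y+a/p)|\le2+\sum_{1\le a\le p/2}\frac1a\le3+\log p.\tag{13}$$
Consider sample sizes $n\le2^L$, and a shape with at most $L$ digits in each coordinate. Let $m_p$ be the least integer with $p^{m_p}\ge2^L$.

For a box of this shape, the coordinates of the first kind restrict $i<n$ to an arithmetic progression. Its difference $Q$ depends only on the shape. The sum of $e(-i\theta)$ over the progression has modulus at most $\Gamma(Q\theta)$, where $\Gamma(y)=\min(2^L,1/(2\|y\|))$. Note that $\int\Gamma=O(L)$.

Expand the remaining conditions in the characters $\lambda=(\lambda_p)_{p\in\mathcal P}$ of the group $\mathcal G$ of prescribed digits. The trivial character contributes $n\operatorname{vol}(B)$, with an error of at most 1.

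For $\lambda_p\ne0$, let $k\in\mathbb F_p^{m_p}$ be the combination of matrix rows with coefficients $\lambda_p$. Let $S_p(\theta)$ be the corresponding sum (2). By Fourier inversion, a nontrivial $\lambda$ contributes at most $M_\lambda/|\mathcal G|$ in modulus, where
$$M_\lambda=\int\Gamma\Bigl(Q\sum_p\theta_p\Bigr)\prod_p|S_p(\theta_p)|\,d\theta_p$$
and $p$ ranges over the bases with $\lambda_p\neq0$. This bound does not depend on $n$ or on the position of the box.

The vectors $k$ are uniform and independent between bases. By (2) and (13),
$$E\,M_\lambda=O(L)\prod_{p\in\mathcal P}(3+\log p)^{m_p}=O(L2^{\gamma L}).$$
Sum over the $O(L^d)$ shapes, and decompose anchored boxes as in (1). This gives $E\max_{n\le2^L}nD_n^*=O(L^{2d+1}2^{\gamma L})$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

For digital sequences in bases $(p,p,q)$, let $\gamma^*(p,q)$ be the infimum of the exponents $\gamma$ for which $nD_n^*=O(n^\gamma)$ is attainable. Theorems 2 and 3 show that
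$$\frac1{2100\log p}\le\gamma^*(p,q)\le\frac{\log(3+\log p)}{\log p}$$
for all primes $p\ne q$.

### 7.2 Faure's matrices

The particular construction discussed in [19] is much worse than Theorem 2 requires. The first coordinate of a Faure sequence [6] is a van der Corput sequence. The leading digit of its second coordinate is the digit sum of the index, modulo the base. A computation of Gelfond's type [8] therefore applies.

**Proposition 2** *Concatenate the $p$ dimensional Faure sequences in base $p$, for all primes $p\le P$, where $P\ge3$ is prime. Put $x=\pi/(P-1)$ and $\delta=\log(x/\sin x)/\log P$. There is a complex valued step function $f$, with $|f|=1$ and integral zero, such that*
$$\Bigl|\frac1n\sum_{i<n}f(X_i)\Bigr|\ge n^{-\delta}\qquad\text{whenever } n=P^m.$$

**Proof:** Every prime factor of $P-1$ is one of the bases. So $i\bmod(P-1)$ can be read from leading digits of the van der Corput coordinates. Let $s(i)$ be the base $P$ digit sum of $i$. There is then a step function with $|f|=1$, integral zero and
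$$f(X_i)=e\Bigl(\frac i{P-1}-\frac{s(i)}P\Bigr).$$
Since $i\equiv s(i)$ modulo $P-1$, the sum over $i<P^m$ equals $K_P\bigl(1/(P(P-1))\bigr)^m$. Each factor has modulus $\sin x/\sin(x/P)\ge P\sin x/x=P^{1-\delta}$. ∎

For $P=3$ we have $\delta<0.42$, which is already slower than Monte Carlo. For $P=17$ we have $\delta<0.0023$.

## 8 Changing the run order

In this section the bases are arbitrary integers, at least 2, and need not be distinct.

A *block* in base $p$ is an integer interval $[Ap^h,(A+1)p^h)$. A sequence in $[0,1)^s$ is a *$(t,s)$-sequence* in base $p$ if, for each block of length $p^h\ge p^t$, every elementary box of volume $p^{t-h}$ contains exactly $p^t$ of the points indexed by that block. For any block and any elementary box, the count then differs from its ideal value by at most $p^t$.

A *shuffle* in base $p$ is a permutation of the indices that maps blocks onto blocks. A shuffled $(t,s)$-sequence is again a $(t,s)$-sequence. Burley [4] uses random shuffles to combine low dimensional sequences. We choose ours by vector balancing, which Bansal and Jiang [2] have used in a different way to construct QMC points.

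Banaszczyk [1] proved that vectors $v_i\in\mathbb R^D$ with $\|v_i\|_2\le1$ can be given signs so that $\|\sum_i\pm v_i\|_\infty=O(\sqrt{\log2D})$, with an absolute constant. We combine this with the rounding method of Lovász, Spencer and Vesztergombi [15].

**Lemma 5** *Let $v_{R,\sigma}\in\mathbb R^D$, where $R$ ranges over a finite set and $0\le\sigma<p$. Suppose that $\|v_{R,\sigma}\|_2\le\beta$, and that $\sum_\sigma v_{R,\sigma}=0$ for each $R$. Then there are choices $\sigma(R)$ with $\|\sum_Rv_{R,\sigma(R)}\|_\infty=O(\beta\sqrt{\log2D})$.*

**Proof:** For each $R$, approximate the weights $1/p$ by nonnegative multiples of $2^{-K}$ that sum to one. Take $K$ so large that the weighted sum of all the vectors has norm at most $\beta$.

For each $R$, an even number of weights are odd multiples of $2^{-K}$. Pair these up. Within each pair, move mass $2^{-K}$ from one member to the other, choosing all the directions by Banaszczyk's theorem. The weights become nonnegative multiples of $2^{1-K}$, and the sum changes by $O(2^{-K}\beta\sqrt{\log2D})$ in the maximum norm. Repeat until the weights are integers. ∎

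**Theorem 4** *For $r=1,2,\dots$, let $X^{(r)}$ be a $(t_r,s_r)$-sequence in base $p_r$. There are shuffles $\pi_r$ in base $p_r$ such that, for every $k$, the sequence*
$$\bigl(X^{(1)}_{\pi_1(i)},\dots,X^{(k)}_{\pi_k(i)}\bigr),\qquad i\ge0,$$
*has $D_n^*=O(n^{-1}(\log n)^{2d+6})$, where $d=s_1+\dots+s_k$. The implied constant depends on the first $k$ sequences' parameters.*

**Proof:** By (1), it is enough to obtain $\Delta(N)=O((\log N)^{d+6})$. We use induction on $k$. The first sequence has $\Delta(N)=O(\log N)$ without shuffling. Let $Y$ be the concatenation built so far, and let $X$ be the next sequence, with parameters $t$ and $p$.

We fix the index 0 and shuffle separately within each block $J_0=[Ap^M,(A+1)p^M)$, for $1\le A<p$ and $M\ge0$. Together these permutations form a shuffle. Put $L=1+\lceil M\log_2p\rceil$. By induction, $Y$ has $\Delta_Y:=\Delta(p^{M+1})=O(L^{d+5})$.

A *test* is a triple $(J,B,B')$. Here $J\subseteq J_0$ is a block, and $B$ and $B'$ are elementary boxes for $X$ and $Y$, with at most $L$ digits per coordinate. There are $\exp(O(L))$ tests. Write $X(J,B)$ and $Y(J,B')$ for the numbers of points indexed by $J$ in these boxes.

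For $h=M,\dots,0$ we construct a permutation $\omega_h$ of the blocks of length $p^h$ in $J_0$, each refining the one before. For tests with $|J|\ge p^h$, let
$$\Phi_h(J,B,B')=p^{-h}\sum_{R\subseteq J}X(\omega_hR,B)\,Y(R,B'),$$
where $R$ runs over blocks of length $p^h$. Then $\Phi_0$ is the count in $B\times B'$ for the final sequence. When $|J|=p^h$,
$$\Phi_h(J,B,B')=\bigl(\operatorname{vol}(B)+O(p^{-h})\bigr)Y(J,B')=|J|\operatorname{vol}(B\times B')+O(\Delta_Y).\tag{14}$$

To pass from $h$ to $h-1$, split $R$ into blocks $R_0,\dots,R_{p-1}$, and split $R'=\omega_hR$ into $R'_0,\dots,R'_{p-1}$. We will send $R_a$ to $R'_{a+\sigma}$, with subscripts modulo $p$ and $\sigma=\sigma(R)$. Put
$$\xi_a(B)=X(R'_a,B)-X(R',B)/p,\qquad\zeta_a(B')=Y(R_a,B')-Y(R,B')/p.$$
For $J\supseteq R$, the contribution of $R$ to $\Phi_{h-1}-\Phi_h$ is
$$v_{R,\sigma}(J,B,B')=p^{1-h}\sum_a\xi_{a+\sigma}(B)\,\zeta_a(B').$$
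It is zero for the other tests with $|J|\ge p^h$. Clearly $\sum_\sigma v_{R,\sigma}=0$.

We have $|\xi_a|\le2p^t$ and $|\zeta_a|\le2\Delta_Y$. Over the boxes of one shape, each of $|\xi_a|$ and $|\zeta_a|$ sums to at most $2p^{h-1}$. So for one $J$ and one shape of $B\times B'$, the sum of the squares of $v_{R,\sigma}$ is $O(\Delta_Y)$. There are $O(L)$ blocks $J\supseteq R$ and $O(L^d)$ shapes. Hence $\|v_{R,\sigma}\|_2^2=O(L^{d+1}\Delta_Y)$.

By Lemma 5, we can choose the $\sigma(R)$ so that every test changes by $O(L^{1+d/2}\Delta_Y^{1/2})=O(L^{d+7/2})$. Adding at most $M$ such changes to (14), every test has final error $O(L^{d+5})$. A box with more than $L$ digits in some coordinate lies in a test box of volume at most $p^{-M}$, so it obeys the same bound.

Finally, each interval $[1,n)$ is a union of $O(\log n)$ blocks, each contained in some $J_0$. Therefore $\Delta(N)=O((\log N)^{d+6})$. ∎

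In particular, the Faure sequences in all prime bases can be reordered so that each remains a $(0,p)$-sequence, and every finite dimensional projection of their concatenation has discrepancy $O(n^{-1+\epsilon})$ for all $\epsilon>0$.

## 9 Conclusions

For digital sequences, different prime bases can be combined with low discrepancy only if each base supplies a single coordinate. Theorem 1 explains why. To be well distributed against another base, a coordinate must have $\tau_C(l,2l)=o(l)$. Two well distributed coordinates in the same base cannot both satisfy this.

Neither the bases nor the point sets are responsible, as Theorem 4 shows. Only the order of the points has to change. Latin supercube sampling changes that order at random. A suitable deterministic order gives nearly the QMC rate for the interactions between pieces as well.

These results are asymptotic. The constant in Theorem 2 has not been optimized, and our use of the Subspace Theorem makes the threshold $N_0$ ineffective. We do not know whether the factor $\log\log p$ in Section 7.1 is needed, or whether the power of the logarithm in Theorem 4 can be reduced to $d$. When all the bases are distinct, Theorem 1 gives a necessary condition on the matrices but does not classify them.
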